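# The Kullback-Leibler bandwidth does not undersmooth: a distribution-free bound for Student kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an arbitrary density on $R^d$. Let $\hat f$ be the kernel estimator that uses a Student kernel with more than four degrees of freedom and the bandwidth maximizing the leave-one-out likelihood. We prove that, outside an event of probability at most $C(\log n)^2n^{-d/(d+4)}$, the second order $L_2$ modulus of smoothness of $\sqrt{\hat f}$ is at most $C$ times that of $\sqrt f$ at every scale. The constant depends on neither $f$ nor $n$. Moreover $\sqrt{\hat f}$ converges in probability to $\sqrt f$ in every $L_2$ Sobolev space of order less than two that contains $\sqrt f$. With this bandwidth and no trimming, Beran's minimum Hellinger distance estimator of location is efficient at every centrally symmetric density with finite Fisher information. The smoothness property fails, at some smooth density, for every nonrandom bandwidth sequence tending to zero and for all bandwidths of the order that is optimal for squared error.

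*Keywords:* Bandwidth selection, Kullback-Leibler method, Fisher information, Minimum Hellinger distance, Modulus of smoothness.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $R^d$, and put

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h=h^{-d}K(\cdot/h).$$

The Kullback-Leibler method, or likelihood cross-validation (Habbema, Hermans and van den Broek, 1974; Duin, 1976), takes as bandwidth a maximizer $\hat h_K$ over all $h>0$ of

$$\ell(h)=\sum_{j=1}^n\log\hat f_{j,h}(X_j),$$

where $\hat f_{j,h}$ is computed from the $n-1$ observations other than $X_j$. This is the criterion of Marron (1987) and Kim (2000) with weight $u\equiv1$. The average squared error (ASE) attached to this weight is the mean of the squared relative errors $\{\hat f_h(X_j)/f(X_j)-1\}^2$.

For $d=1$, Kim (2000) concluded that the method approaches the ASE-optimal bandwidth at the relative rate $n^{-1/10}$. Hall and Marron (1987) had found the same rate for least squares cross-validation, so rates do not separate the two methods. Kim nevertheless regarded the Kullback-Leibler method as better suited to minimum Hellinger distance estimation. That application works with $\sqrt{\hat f_h}$ and may depend on its derivatives. Cross-validation, with its reputation for undersmoothing, seems an unlikely way to control them.

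We show that it does control them. For a Student kernel with more than four degrees of freedom, the selected root estimator is with high probability at least as smooth as $\sqrt f$, up to a constant factor and for orders of smoothness up to two. This holds for every density, in every dimension, with a finite-sample bound that is free of $f$. The reason is that the likelihood charges a price for each isolated observation, however small the density is near it. Squared error does not, and the bandwidths it favours can make the estimated Fisher information diverge.

Earlier theory of the method concerns the estimation of $f$ itself. Consistency was studied by Chow, Geman and Wu (1983) and by Broniatowski, Deheuvels and Devroye (1989). Optimality was proved by Marron (1985, 1987) on sets where $f$ is bounded below, and by Hall (1987) for univariate densities with specified tails. Hall also showed the importance of heavy-tailed kernels. The requirement that an estimate be as smooth as its target is due to Donoho (1995), who met it in Gaussian regression with a wavelet threshold designed for the purpose. Donoho (1988) bounded roughness functionals of a density, including Fisher information, by minimizing them over a confidence neighbourhood. We know of no such result for cross-validation, which contains no threshold or roughness penalty.

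Our application is adaptive estimation of a centre of symmetry. Stone (1975) and Beran (1978) constructed efficient univariate estimators with prescribed sequences of tuning constants. Jin (1992) and Park (1993) chose the smoothing parameter by criteria built for the score function. More recently Laha (2021) reduced the tuning by assuming log-concavity, and Gupta, Lee and Price (2023) obtained finite-sample bounds with a clipped score and a given smoothing radius. Here the ordinary likelihood bandwidth of the density estimator turns out to be all that is needed.

## 2. THEORETICAL RESULTS

Throughout, the kernel is

$$K(z)=c_{d,\nu}(1+|z|^2)^{-(d+\nu)/2},\qquad \nu>4. \tag{2.1}$$

With probability one $\ell(h)\to-\infty$ as $h\to0$ and as $h\to\infty$, so a maximizer exists. We let $\hat h_K$ be any measurable maximizer and write $\hat f=\hat f_{\hat h_K}$, $\hat g=\sqrt{\hat f}$ and $g=\sqrt f$.

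Let $\|\cdot\|$ be the norm of $L_2(R^d)$. The second order modulus of smoothness is

$$\omega(u,t)=\sup_{|z|\le t}\|u(\cdot+z)-2u+u(\cdot-z)\|.$$

It is continuous and nondecreasing in $t$, and

$$\omega(u,t)\le4\|u\|,\qquad \omega(u,\lambda t)\le(1+\lambda)^2\omega(u,t),\qquad \omega(u,t)\le t^2\sum_k\|\partial_k^2u\|. \tag{2.2}$$

Let $|u|_s=\|(-\Delta)^{s/2}u\|$ be the seminorm of the Sobolev space $H^s$. Plancherel's theorem gives the standard equivalences

$$|u|_s^2\asymp\int_0^\infty\omega(u,t)^2t^{-2s-1}dt\quad(0<s<2),\qquad |u|_2\asymp\sup_{t>0}t^{-2}\omega(u,t). \tag{2.3}$$

If $g\in H^1$, the Fisher information matrix is $I(f)=4\int\nabla g\nabla g^T$, which is positive definite, and the score is $\varphi=\nabla f/f$. Otherwise we put $\operatorname{tr}I(f)=\infty$.

**Theorem 1.** *For the kernel (2.1) there is a constant $C=C(d,\nu)$ with the following property. For every density $f$ and every $n\ge2$, with probability at least $1-C(\log n)^2n^{-d/(d+4)}$,*

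$$\omega(\hat g,t)\le C\,\omega(g,t)\quad\text{for all }t>0,\qquad\text{and}\qquad\|\hat g-g\|\le C\,\omega(g,\hat h_K). \tag{2.4}$$

By (2.3), on this one event $|\hat g|_s\le C_s|g|_s$ for all $0<s\le2$. In particular $\operatorname{tr}I(\hat f)\le C\operatorname{tr}I(f)$. No boundedness, continuity or tail condition is placed on $f$. For $d=1$ the power of $n$ in the exceptional probability is the square of Kim's rate $n^{-1/10}$.

The first bound in (2.4) could also be met by gross oversmoothing. The next result shows that the roughness of $g$ is in fact recovered.

**Theorem 2.** *For the kernel (2.1) and every density $f$, the following hold in probability.*

*(a) $\hat h_K\to0$.*

*(b) Let $0\le s<2$. If $g\in H^s$, then $\hat g\to g$ in $H^s$. If $g\notin H^s$, then $|\hat g|_s\to\infty$.*

*(c) $\operatorname{tr}I(\hat f)\to\operatorname{tr}I(f)\in(0,\infty]$. If the limit is finite, then $I(\hat f)\to I(f)$ and $\int f|\nabla\log\hat f-\varphi|^2\to0$.*

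Following Beran (1978), estimate a centre of symmetry by minimizing the Hellinger distance between the density estimate and its reflection:

$$\hat\theta\in\arg\min_{\theta\in R^d}\|\hat g-\hat g(2\theta-\cdot)\|.$$

**Theorem 3.** *Use the kernel (2.1). Suppose that $f(\theta_0+x)=f(\theta_0-x)$ and that $f$ has finite Fisher information. Then*

$$n^{1/2}(\hat\theta-\theta_0)=-I(f)^{-1}n^{-1/2}\sum_{i=1}^n\varphi(X_i)+o_p(1)\to N(0,I(f)^{-1})$$

*in distribution.*

Thus $\hat\theta$ is asymptotically as good as an efficient estimator that knows the shape of $f$. It needs no trimming, sample splitting or preliminary estimator. Theorem 2(c) supplies asymptotically valid confidence regions.

The last result shows that the choice of selector matters.

**Theorem 4.** *Use the kernel (2.1). In each of the following cases $f$ is symmetric and $g\in H^s$ for every $s$, yet $\inf_{h\le b_n}\operatorname{tr}I(\hat f_h)\to\infty$ in probability.*

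*(a) $f(x)\propto(1+|x|^2)^{-(d+\alpha)/2}$ with $0<\alpha<\min(d,\nu)$, and $b_n=n^{-1/(d+4)}\log n$.*

*(b) $b_n$ is any given positive sequence tending to zero, and $f$ is a suitable density depending on it.*

Part (a) covers every random bandwidth that is $O_p(n^{-1/(d+4)})$. This is the optimal order for integrated squared error, and hence the order chosen by least squares cross-validation (Stone, 1984). For $d\ge2$ the example can be the Cauchy density. Part (b) covers every nonrandom bandwidth tending to zero.

We make no claim for Gaussian or compactly supported kernels, and we do not give rates in Theorem 2. The constant in Theorem 1 has not been optimized.

## 3. PROOFS

We may assume $n\ge3$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d$ and $\nu$. For a kernel $J$ put $J_h=h^{-d}J(\cdot/h)$, and let $\hat f_h^J$ be the estimator with that kernel. Put $f_h=K_h*f$ and $d_H(p,q)=\|\sqrt p-\sqrt q\|$. Recall that $d_H^2$ is jointly convex, so it does not increase under convolution. We often use

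$$p\le2q+2(\sqrt p-\sqrt q)^2. \tag{3.1}$$

Set

$$\tau=(nh^d)^{-1},\qquad V(h)=\int\min(f,\tau),\qquad\omega(h)=\omega(g,h),\qquad\rho(h)=V(h)+\omega(h)^2.$$

Here $V$ plays the role of variance and $\omega^2$ that of squared bias. The function $V$ decreases continuously from 1 to 0, and $V(\lambda h)\ge\lambda^{-d}V(h)$ for $\lambda\ge1$. Hence $\rho$ changes by a bounded factor when $h$ does.

Any function obtained from $K$ by applying the operators $\partial_k$ and $z\cdot\nabla$ is bounded by a multiple of $K$. In particular

$$h\partial_hK_h=(K\psi)_h,\qquad\psi(z)=\nu-\frac{d+\nu}{1+|z|^2},\qquad\int K\psi=0.$$

Since $-d\le\psi\le\nu$,

$$A^{-d}\le K_{Ah}/K_h\le A^\nu\qquad(A\ge1). \tag{3.2}$$

Let $\mathcal J$ consist of $K$, $K+\epsilon K\psi$ and $K+\epsilon\partial_k^2K$ for $k=1,\ldots,d$. Here $\epsilon>0$ is fixed so that each member lies between $K/2$ and $2K$. All members are even densities with finite fourth moment.

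Finally, write

$$D(h)=h\ell'(h)=\sum_iu_i,\qquad u_i=\sum_{k\ne i}W_{ik}\psi_{ik},$$

where

$$W_{ik}=\frac{K_h(X_i-X_k)}{\sum_{j\ne i}K_h(X_i-X_j)},\qquad W_{ii}=0,\qquad \psi_{ik}=\psi\Big(\frac{X_i-X_k}h\Big).$$

The five lemmas used below are stated and proved after the theorems.

**Proof of Theorem 1.** Let $A,c_1,C_1$ be the constants of Lemma 4. Fix $C_0\ge\max(1,2C_1/c_1)$, to be enlarged once below, and choose $h_*$ with $V(h_*)=C_0\omega(h_*)^2$. By monotonicity,

$$V(h)\ge C_0\omega(h)^2\quad(h\le h_*),\qquad\rho(h)\le C\omega(h)^2\quad(h\ge h_*). \tag{3.3}$$

Put $\pi_n=(\log n)^2n^{-d/(d+4)}$.

*Step 1: $P(\hat h_K\le h_*)\le C\pi_n$.* Let

$$T(h)=\ell(Ah)-\ell(h)=\int_h^{Ah}D(b)\,\frac{db}b .$$

A bandwidth with $T(h)>0$ is not a maximizer. Consider an interval $[a,2a]$ with $2a\le h_*$. Lemma 4 and (3.3) give $ET(h)\ge cn\rho(a)$ on it. Also

$$\sup_{a\le h\le2a}|T(h)-ET(h)|\le\int_a^{2Aa}|D(b)-ED(b)|\,\frac{db}b .$$

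By Lemma 5 the right side has second moment at most $Cn\rho(a)\log n$. Chebyshev's inequality and Lemma 2 show that $T>0$ throughout the interval, except with probability

$$\frac{C\log n}{n\rho(a)}\le Cn^{-d/(d+4)}\log n.$$

At most $C\log n$ such intervals cover $[h_1,h_*]$, where $h_1=n^{-3/d}h_*$.

To treat $h\le h_1$, let $U=\{f>4K(0)h_*^{-d}\}$. On $U$ we have $f_{h_*}\le f/4$, so Lemma 1 gives

$$P(X_1\in U)\le4d_H^2(f_{h_*},f)\le C\omega(h_*)^2\le C/C_0.$$

Choose $C_0$ so that this is at most $1/(2d+2)$. Then, except with probability $C/n$, fewer than $n/(d+1)$ observations lie in $U$.

Fix $r$ such that $\psi(z)\ge1$ for $|z|\ge r$. The expected number of pairs $i\ne j$ with $X_j\notin U$ and $|X_i-X_j|<rh_1$ is at most $Cn^2(h_1/h_*)^d=C/n$. If there is no such pair, then $u_i\ge1$ whenever $X_i\notin U$ and $h\le h_1$. Since always $u_i\ge-d$, we obtain $D(h)>0$ for all $h\le h_1$, except with probability $C/n$. This completes Step 1.

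*Step 2: except with probability $C\pi_n$,*

$$d_H(\hat f_h^J,f)\le C\omega(h)\qquad\text{for all }h\ge h_*,\ J\in\mathcal J. \tag{3.4}$$

Let $Y(h)=d_H^2(\hat f_h^J,J_h*f)$. By Lemma 3, both $Y(h)$ and $hY'(h)$ have mean at most $C\rho(h)$ in absolute value and variance at most $C\rho(h)/n$. Since

$$\sup_{[a,2a]}Y\le Y(a)+\int_a^{2a}|bY'(b)|\,\frac{db}b,$$

this supremum is at most $C\rho(a)$, except with probability $C/\{n\rho(a)\}$. Cover $[h_*,nh_*]$ by $C\log n$ such intervals. Lemmas 1 and 2 and (3.3) then give (3.4) on that range.

For $h>nh_*$, convexity and $\nabla\sqrt J\in L_2$ give

$$d_H^2(\hat f_h^J,J_h*\hat f_{h_*})\le\int K(z)\,d_H^2\{J_h,J_h(\cdot-h_*z)\}\,dz\le C(h_*/h)^2\le Cn^{-2}.$$

Also $d_H(J_h*\hat f_{h_*},J_h*f)\le d_H(\hat f_{h_*},f)\le C\omega(h_*)$. Lemma 2 and (3.3) imply $n^{-1}\le C\omega(h_*)$. The triangle inequality and Lemma 1 now give (3.4) for these $h$ as well.

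*Step 3.* Suppose (3.4) holds, let $h\ge h_*$, and write $p=\hat f_h$. Integration by parts gives

$$\int\frac{(\partial_kp)^4}{p^3}=\frac32\int\frac{(\partial_kp)^2\,\partial_k^2p}{p^2},\qquad\text{so}\qquad\Big\|\frac{(\partial_kp)^2}{p^{3/2}}\Big\|\le\frac32\Big\|\frac{\partial_k^2p}{\sqrt p}\Big\|.$$

Therefore $\|\partial_k^2\sqrt p\|\le\|\partial_k^2p/\sqrt p\|$. For $J=K+\epsilon\partial_k^2K$ we have $\epsilon h^2\partial_k^2p=\hat f_h^J-p$ and $\hat f^J_h\le2p$. Hence

$$h^2\|\partial_k^2\sqrt p\|\le Cd_H(\hat f_h^J,p)\le C\omega(h).$$

Now apply (2.2). For $t\ge h$,

$$\omega(\sqrt p,t)\le\omega(t)+4\|\sqrt p-g\|\le C\omega(t).$$

For $t<h$,

$$\omega(\sqrt p,t)\le C(t/h)^2\omega(h)\le C\omega(t).$$

These bounds hold simultaneously for all $h\ge h_*$, so Step 1 allows us to take $h=\hat h_K$. □

**Proof of Theorem 2.** Constants in this proof may depend on $f$ and $s$. Let $\Lambda(h)=\int f\log(f_h/f_1)$, where $f_1=K*f$. By (3.2) the logarithm is bounded for each $h$. The law of large numbers and bounded convergence give

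$$n^{-1}\{\ell(h)-\ell(1)\}\to\Lambda(h)$$

in probability. Both sides are Lipschitz in $\log h$ with a fixed constant, so the convergence is uniform on compact subsets of $(0,\infty)$.

For small $\eta>0$, with probability tending to one, the proportion of $j$ with $\hat f_{j,1}(X_j)<\eta$ is at most $d/(2d+2\nu)$. Use (3.2) for these $j$ and $\hat f_{j,h}\le K(0)h^{-d}$ for the others. This gives

$$n^{-1}\{\ell(h)-\ell(1)\}\le C-(d/2)\log h\qquad\text{for all }h\ge1.$$

Hence $P(\hat h_K\le\bar h)\to1$ for some finite $\bar h$.

Fix $\delta\in(0,\bar h)$ and let $h$ maximize $\Lambda$ on $[\delta,\bar h]$. For $b\le h$, partition $R^d$ into cubes $Q$ of side $b$. On $Q$,

$$f_b\ge cb^{-d}\int_Qf,\qquad f_h\le Cb^{-d}\int_Qf_h.$$

Summing over the cubes gives $\int ff_h/f_b\le C$. The negative parts of $\log(f_b/f_h)$ are therefore uniformly integrable under $f$. Since $f_b\to f$ in $L_1$, Fatou's lemma yields

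$$\liminf_{b\to0}\{\Lambda(b)-\Lambda(h)\}\ge\int f\log(f/f_h)>0.$$

The last inequality holds because $f\ne K_h*f$, as is seen from Fourier transforms. Thus some $b<\delta$ has $\Lambda(b)>\max_{[\delta,\bar h]}\Lambda$. This proves (a).

By (a) and (2.4), $\|\hat g-g\|\to0$. On the event (2.4) we also have

$$\omega(\hat g-g,t)\le C\min\{\omega(t),\omega(\hat h_K)\}.$$

If $g\in H^s$, then (2.3) and dominated convergence give $|\hat g-g|_s\to0$. If $g\notin H^s$, the assertion follows from the lower semicontinuity of $|\cdot|_s$ in $L_2$. This proves (b), and the case $s=1$ gives the claims about $I(\hat f)$.

Finally,

$$g(\nabla\log\hat f-\varphi)=(g-\hat g)\nabla\log\hat f+2\nabla(\hat g-g),$$

and $|\nabla\log\hat f|\le C/\hat h_K$. The first term therefore has norm at most $C\omega(\hat h_K)/\hat h_K$. This tends to zero because (2.3) implies $\omega(h)=o(h)$ for $g\in H^1$. The second term tends to zero by (b). □

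**Proof of Theorem 3.** Take $\theta_0=0$. The estimator maximizes $\Psi(\theta)=(\hat g*\hat g)(2\theta)$. By Theorem 2, $\Psi$ and its Hessian converge uniformly, in probability, to $(g*g)(2\theta)$ and its Hessian. The limit function is continuous, vanishes at infinity and has its only maximum at 0. Its Hessian is continuous and equals $-I(f)$ at 0. Thus $\hat\theta\to0$ in probability and

$$\nabla\Psi(0)=\{I(f)+o_p(1)\}\hat\theta.$$

It remains to expand $\nabla\Psi(0)$.

Let $B(u,v)=2\int u(x)(\nabla v)(-x)\,dx$, a symmetric bilinear form on $H^1$. Put $\varphi_h=\nabla f_h/f_h$ and $e=\sqrt{\hat f_h}-\sqrt{f_h}$. Since $f_h$ is even and $\hat f_h-f_h=2e\sqrt{f_h}+e^2$,

$$B\big(\hat f_h^{1/2},\hat f_h^{1/2}\big)=-n^{-1}\sum_i(K_h*\varphi_h)(X_i)+R(h),\qquad R(h)=\int e^2\varphi_h+B(e,e). \tag{3.5}$$

At $h=\hat h_K$ the left side is $\nabla\Psi(0)$.

*The remainder.* With a dot denoting $h\partial_h$,

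$$\dot R=2\int e\dot e\,\varphi_h+\int e^2\dot\varphi_h+2B(\dot e,e),\qquad|\varphi_h|+|\dot\varphi_h|\le C/h.$$

Replacing every $X_i$ by $-X_i$ changes the signs of $R$ and $\dot R$, so both have mean zero. Lemma 3 then gives

$$E|R(h)|^2+E|\dot R(h)|^2\le C\rho(h)/(nh^2).$$

As in Step 2 above, $E\sup_{[a,2a]}|R|^2\le C\rho(a)/(na^2)$. Sum over $a=2^jh_*\le\delta$ with $j\ge0$, and use (3.3):

$$nE\sup_{h_*\le h\le\delta}|R(h)|^2\le C\int_0^{2\delta}\omega(t)^2t^{-3}dt. \tag{3.6}$$

By (2.3) the right side tends to zero with $\delta$.

*The linear term.* The density $K$ is that of $\sqrt S\,Z$, with $Z$ standard normal and $S$ an independent inverse gamma variable. The law of $S$ is self-decomposable (Halgreen, 1979): for $0<c<1$ it is the law of $cS+S'$ for some independent $S'\ge0$. Consequently $K_{h'}$ is a convolution of $K_h$ with a probability measure whenever $h'>h$.

Given finitely many bandwidths in $(0,\delta]$, including $\delta$, we can therefore construct variables $Z_{i,h}$ with density $K_h$ and independent increments in $h$. We take them independent over $i$ and independent of the sample. Since $\nabla f_h=K_h*(f\varphi)$,

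$$\varphi_h(X_i+Z_{i,h})=E\{\varphi(X_i)\mid X_i+Z_{i,h'},\ h'\ge h\}.$$

This is the projection identity for scores of Stam (1959). It shows that $N_h=n^{-1/2}\sum_i\varphi_h(X_i+Z_{i,h})$ is a reverse martingale closed by $N_0=n^{-1/2}\sum_i\varphi(X_i)$. Moreover

$$E|N_0-N_\delta|^2=\operatorname{tr}\{I(f)-I(f_\delta)\}.$$

The conditional mean of $N_h$ given the sample is $n^{-1/2}\sum_i(K_h*\varphi_h)(X_i)$. Doob's inequality, Jensen's inequality and continuity in $h$ give

$$E\sup_{0<h\le\delta}\Big|n^{-1/2}\sum_i(K_h*\varphi_h-\varphi)(X_i)\Big|^2\le16\operatorname{tr}\{I(f)-I(f_\delta)\}. \tag{3.7}$$

The right side tends to zero with $\delta$, by the lower semicontinuity of Fisher information.

For every $\delta>0$ we have $P(h_*\le\hat h_K\le\delta)\to1$. Hence (3.5), (3.6) and (3.7) give $n^{1/2}\nabla\Psi(0)=-N_0+o_p(1)$, as required. □

**Proof of Theorem 4.** Write $b=b_n$. Call $X_i$ isolated if $\sum_{j\ne i}K\{(X_i-X_j)/b\}\le\eta$, where $\eta$ is a small constant. If $X_i$ is isolated, $h\le b$ and $|z|\le1$, then

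$$nh^d\hat f_h(X_i+hz)=K(z)+O(\eta),\qquad nh^{d+1}\nabla\hat f_h(X_i+hz)=\nabla K(z)+O(\eta).$$

For small $\eta$, the balls of radius $h$ about the isolated points are disjoint, and each contributes at least $c/(nh^2)$ to $\operatorname{tr}I(\hat f_h)$. If $N$ points are isolated, then

$$\inf_{h\le b}\operatorname{tr}I(\hat f_h)\ge cN/(nb^2). \tag{3.8}$$

Suppose that $f_b\le Cf$, and let $Q_n=\{x:nb^df(x)\le\epsilon_n\}$ with $\epsilon_n\to0$. Put $p_n=P(X_1\in Q_n)$. By Markov's inequality, an observation in $Q_n$ fails to be isolated with conditional probability $O(\epsilon_n)$. If $np_n\to\infty$, it follows that $P(N\ge np_n/2)\to1$. By (3.8), it then suffices that $p_n/b^2\to\infty$.

The condition $f_b\le Cf$ holds for $b\le1$ when $f$ is a Student density with $\alpha\le\nu$. To see this, split $\int K_b(y)f(x-y)\,dy$ at $|y|=(1+|x|)/2$. On the inner part $f(x-y)\le Cf(x)$, and on the outer part $K_b(y)\le Cf(x)$. By scaling, the condition also holds for mixtures of the $K_\sigma$ with $\sigma\ge1$. In both cases every derivative of $f$ is bounded by a multiple of $f$, so $g\in H^s$ for all $s$.

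For (a) take $\epsilon_n=1/\log n$. Up to logarithmic factors, $p_n$ is of order $b^{4\alpha/(d+\alpha)}$. The exponent is less than 2 because $\alpha<d$, and both requirements follow.

For (b) we may enlarge $b_n$ so that $b_n\ge n^{-1/2}$. For large $n$, let $k(n)$ be the largest $k$ with $2^{-k}\ge b_n$. Each value of $k$ arises from only finitely many $n$. Take $f=\sum_{k\ge1}2^{-k}K_{\sigma_k}$ with $1\le\sigma_1<\sigma_2<\cdots$, so that

$$f\le\sum_{j<k}K_{\sigma_j}+K(0)\sigma_k^{-d}.$$

Choose $\sigma_k$ recursively so large that this bound is at most $1/n$ with $K_{\sigma_k}$-probability at least $1/2$, for every $n$ with $k(n)=k$. With $\epsilon_n=b_n^d$ we obtain $p_n\ge b_n/2$, which suffices. □

**Lemma 1.** *If $J$ is an even density with finite fourth moment, then*

$$d_H^2(J_h*f,f)\le C\omega(h)^2\int(1+|z|)^4J(z)\,dz.$$

*Proof.* We prove a finite difference version of an inequality of Lions and Villani (1995). Fix $y\in R^d$ and put

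$$g_\pm=g(\cdot\pm y),\qquad m=\frac{g_++g_-}2,\qquad\delta=\frac{g_+-g_-}2,\qquad r=g-m,\qquad q=\frac{\delta^2}m,$$

with $0/0=0$. Then $|\delta|\le m$, $q\le m$ and $2\|r\|\le\omega(|y|)$.

Let $F(u,v)=(v-u)^3/(u+v)$ for $u,v\ge0$. By translation invariance,

$$\int\{F(g_-,g)-F(g,g_+)\}=0.$$

If the middle value $g$ is replaced by $m$, the integrand becomes $2\delta^4/(4m^2-\delta^2)$, which is at least $q^2/2$.

The partial derivatives of $F$ are bounded by $4(v-u)^2/(u+v)$. For $a$ between $g$ and $m$,

$$\frac{(g_\pm-a)^2}{g_\pm+a}\le4q+3|r|.$$

Indeed, if $|r|\le m/2$ the denominator is at least $m/2$. Otherwise the ratio is at most $|\delta|+|r|\le3|r|$. The mean value theorem now gives $\|q\|^2\le C\int|r|(q+|r|)$, and hence $\|q\|\le C\|r\|$.

Since $|\sqrt{m^2+\delta^2}-g|\le q/2+|r|$, we obtain

$$d_H\big(\tfrac12\{f(\cdot+y)+f(\cdot-y)\},f\big)\le C\omega(|y|).$$

Put $y=hz$, average the square over $J(z)\,dz$, and use convexity and (2.2). □

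**Lemma 2.** *For all $f$ and $h$, $\rho(h)\ge cn^{-4/(d+4)}$.*

*Proof.* Put $\lambda=\eta\,\omega(h)^{-1/2}$, with $\eta$ a small constant. If $\lambda<1$ there is nothing to prove. Otherwise Lemma 1 and (2.2) give $d_H^2(f_{\lambda h},f)\le C\eta^4\le1/8$.

Since $f_{\lambda h}\le\tau':=K(0)(\lambda h)^{-d}$, inequality (3.1) gives

$$1=\int\min(f_{\lambda h},\tau')\le2\int\min(f,\tau')+\tfrac14.$$

Therefore

$$V(h)\ge\tfrac38\min(1,\tau/\tau')\ge c\min\{1,n^{-1}\omega(h)^{-d/2}\}.$$

If $\omega(h)^2<n^{-4/(d+4)}$, the last expression is at least $cn^{-4/(d+4)}$. □

**Lemma 3.** *Let $J\in\mathcal J$ and $e=(\hat f_h^J)^{1/2}-(J_h*f)^{1/2}$. Let each of $e_1,e_2$ be one of $e$, $h\partial_he$, $h\partial_ke$. For every nonrandom function $w$ with $|w|\le1$, and either choice of sign,*

$$E\|e_1\|^2\le C\rho(h),\qquad\operatorname{Var}\int w(x)e_1(x)e_2(\pm x)\,dx\le C\rho(h)/n.$$

*Proof.* Write $\hat p=\hat f_h^J$ and $p=J_h*f$. Each of $e_1,e_2$ has the form

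$$\hat p_L/\sqrt{\hat p}-p_L/\sqrt p,$$

where $\hat p_L=\hat f_h^L$, $p_L=L_h*f$ and $|L|\le CJ$. Such a function is bounded in absolute value by both

$$C(\sqrt{\hat p}+\sqrt p)\qquad\text{and}\qquad C(|\hat p-p|+|\hat p_L-p_L|)/\sqrt p.$$

The variances of $\hat p$ and $\hat p_L$ are at most $C\tau p$. Thus $Ee_1^2\le C\min(p,\tau)$. By (3.1) and Lemma 1, $\int\min(p,\tau)\le C\rho(h)$. This proves the first claim.

Let $Y$ be the integral in the second claim. We use the inequality of Efron and Stein (1981) in the form

$$\operatorname{Var}Y\le\sum_iE(Y-Y^{(i)})^2,$$

which is valid whenever $Y^{(i)}$ does not depend on $X_i$. Form $Y^{(i)}$ by deleting the $i$th summand from $\hat p$ and $\hat p_L$, keeping the factor $1/n$. Put $k_i=J_h(\cdot-X_i)/n$ and $v_i=k_i/\sqrt{\hat p}$.

Differentiating along the segment that removes this summand shows that $e_1$ and $e_2$ change by at most $C(\sqrt{\hat p}-\sqrt{\hat p-k_i})\le Cv_i$. Hence

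$$|Y-Y^{(i)}|\le C\int v_iv+C\|v_i\|^2,\qquad v(x)=|e_1(\pm x)|+|e_2(\pm x)|.$$

Since $\int k_i=1/n$ and $\sum_ik_i=\hat p$, the Cauchy-Schwarz inequality gives

$$\sum_i\Big(\int v_iv\Big)^2\le\|v\|^2/n.$$

Also $\|v_i\|^2\le1/n$ and $\sum_i\|v_i\|^2\le\int\min(\hat p,C\tau)$. Taking expectations completes the proof. □

Lemmas 1 and 3 imply

$$Ed_H^2(\hat f_h^J,f)\le C\rho(h)\qquad(J\in\mathcal J). \tag{3.9}$$

The same bound holds for estimators computed from $n-1$ observations.

**Lemma 4.** *There are constants $A>1$ and $c_1,C_1>0$, depending only on $d$ and $\nu$, such that for all $f$ and $h$,*

$$n^{-1}E\{\ell(Ah)-\ell(h)\}\ge c_1V(h)-C_1\omega(h)^2.$$

*Proof.* We take $A$ large. In this proof $c$ and $C$ do not depend on $A$, whereas $C_A$ may. Let $p$ and $q$ be the estimators with bandwidths $h$ and $Ah$ computed from the same $n-1$ observations. Both integrate to one, so the left side equals $\int G$, where

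$$G=E\{f\log(q/p)-q+p\}.$$

Put $r=A/(\log A)^3$. Consider four kernels $J$: $K$, $K_A$, $K^2/\|K\|^2$, and the uniform density on $\{|z|\le r\}$. Let $U$ be the set where $f>0$ and $f/2\le J_h*f\le2f$ for all four. Outside $U$ we have $f\le C\sum_J(\sqrt{J_h*f}-g)^2$. By (3.2) we also have $G\ge-df\log A-f_{Ah}$. Lemma 1 and (3.1) give

$$\int_{U^c}f\le C_A\omega(h)^2,\qquad\int_{U^c}G\ge-C_A\omega(h)^2. \tag{3.10}$$

Fix $x\in U$, and put $\lambda=(n-1)h^df(x)$, $a=p(x)/f(x)$ and $b=q(x)/f(x)$. Then $G/f=E\{\log(b/a)-b+a\}$.

*Case 1: $\lambda<A^{-d}(\log A)^2$.* The probability that some observation lies within $rh$ of $x$ is at most $Cr^d\lambda\le C/\log A$. If none does, then

$$b/a\ge\inf_{|z|\ge r}K_A(z)/K(z)\ge A^{-d}(r^2/2)^{(d+\nu)/2}\ge A.$$

In any case $b/a\ge A^{-d}$. Since $Eb\le2$, we obtain $G/f\ge\log A-C\ge1$.

*Case 2: $\lambda\ge A^{-d}(\log A)^2$.* We claim that

$$\log(b/a)-b+a\ge(\sqrt a-1)^2-C\log A\,(b-1)^2. \tag{3.11}$$

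The left side equals $\phi(a)-\phi(b)$, where $\phi(t)=t-1-\log t\ge(\sqrt t-1)^2$. If $b\ge1/2$, then $\phi(b)\le2(b-1)^2$ and (3.11) follows. If $b<1/2$, the left side is at least $a-d\log A-1/2$, while $(\sqrt a-1)^2\le a+1$ and $(b-1)^2\ge1/4$. So (3.11) holds again.

We next bound $E(\sqrt a-1)^2$ from below. On $U$ we have $h^df\le2h^df_{Ah}\le2K(0)A^{-d}$. For large $A$ it follows that

$$v:=E(a-1)^2\ge\operatorname{Var}a\ge\frac{\|K\|^2/2-4h^df}\lambda\ge\frac c\lambda.$$

The variable $a$ is a sum of independent terms in $[0,K(0)/\lambda]$, and $|Ea-1|\le1$. Hence $E(a-1)^3\le C(1+\lambda^{-1})v$. By the Cauchy-Schwarz inequality and $(\sqrt a+1)^2\le4+2(a-1)$,

$$v^2\le E(\sqrt a-1)^2\;E\{(a-1)^2(\sqrt a+1)^2\}\le C(1+\lambda^{-1})\,v\,E(\sqrt a-1)^2.$$

Thus $E(\sqrt a-1)^2\ge c/(1+\lambda)$.

Since $\operatorname{Var}b\le2K(0)/(A^d\lambda)$, inequality (3.11) yields

$$\frac Gf\ge\frac c{1+\lambda}-\frac{C\log A}{A^d\lambda}-C_A\Big(\frac{f_{Ah}}f-1\Big)^2.$$

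In the present case $(1+\lambda)/(A^d\lambda)\le A^{-d}+(\log A)^{-2}$. For large $A$, the second term is therefore at most half the first.

Fix such an $A$. In both cases, on $U$,

$$G\ge c\min(f,\tau)-C_A(\sqrt{f_{Ah}}-g)^2.$$

Integrate over $U$ and apply Lemma 1 and (3.10). □

**Lemma 5.** *For all $f$ and $h$, $\operatorname{Var}D(h)\le Cn\rho(h)\log n$.*

*Proof.* We first bound the column sums of $W$ by the cone argument of Stone (1977). Cover $R^d$ by $C$ cones with vertex $X_k$ and angular diameter at most $\pi/3$. Within a cone, order the other observations by their distance from $X_k$. If $X_i$ is the $m$th, each of its $m-1$ predecessors is at least as close to $X_i$ as $X_k$ is. Hence $W_{ik}\le1/m$, and

$$\Gamma:=\max_k\sum_iW_{ik}\le C\log n. \tag{3.12}$$

Let the superscript $(k)$ denote a quantity computed without $X_k$. Since $u_i=(1-W_{ik})u_i^{(k)}+W_{ik}\psi_{ik}$,

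$$D-D^{(k)}=u_k-\sum_{i\ne k}W_{ik}u_i^{(k)}+\sum_{i\ne k}W_{ik}\psi_{ik}.$$

By the Efron-Stein inequality, it suffices to bound the expected sum over $k$ of the square of each term by $Cn\rho\log n$, where $\rho=\rho(h)$. Write $p=\hat f_{1,h}$ and $S_i=\hat f_{i,h}(X_i)$.

*First term.* Let $p^J$ be the analogue of $p$ for $J=K+\epsilon K\psi$. Then $u_1=\epsilon^{-1}(p^J/p-1)(X_1)$, which is bounded. By (3.1) and (3.9),

$$Eu_1^2\le CEd_H^2(p^J,p)+CEd_H^2(p,f)\le C\rho.$$

*Second term.* We have $|u_i^{(k)}-u_i|\le CW_{ik}$, and the rows of $W$ sum to one. The Cauchy-Schwarz inequality gives

$$\sum_k\Big(\sum_iW_{ik}u_i^{(k)}\Big)^2\le C\Gamma\sum_i\big(u_i^2+\max_kW_{ik}\big).$$

Also $\max_kW_{ik}\le C\min(1,\tau/S_i)$. By (3.1) and (3.9),

$$E\min(1,\tau/S_1)\le2E\int\min(p,\tau)+2Ed_H^2(p,f)\le C\rho.$$

Together with (3.12), this gives the required bound.

*Third term.* Put $F=\max(f,\tau)$ and $F_i=F(X_i)$, and define

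$$W_{ik}^0=\frac{K_h(X_i-X_k)}{(n-1)F_i}\quad(i\ne k),\qquad W^0_{ii}=0,\qquad\Gamma^0=\max_k\sum_iW_{ik}^0.$$

Given $X_k=x$, the sum $\sum_iW_{ik}^0\psi_{ik}$ has independent terms. Because $\int K\psi=0$, its mean is $(K\psi)_h*(f/F-1)(x)$. Now $|f/F-1|\le1_{\{f<\tau\}}\le\tau/F$, so the squared mean is at most $CK_h*(\tau/F)(x)$. The conditional variance has the same bound, since $K_h\le K(0)n\tau$ and $f\le F$. By (3.1) and Lemma 1,

$$E\Big(\sum_iW_{ik}^0\psi_{ik}\Big)^2\le C\int f_h\,\tau/F\le C\rho.$$

It remains to replace $W^0$ by $W$. We have

$$|W_{ik}-W_{ik}^0|=(W_{ik}+W_{ik}^0)\frac{|S_i-F_i|}{S_i+F_i},\qquad\sum_k(W_{ik}+W_{ik}^0)=\frac{S_i+F_i}{F_i}.$$

Another use of the Cauchy-Schwarz inequality gives

$$\sum_k\Big(\sum_i|W_{ik}-W_{ik}^0|\Big)^2\le(\Gamma+\Gamma^0)\sum_i\frac{(S_i-F_i)^2}{F_i(S_i+F_i)}. \tag{3.13}$$

Each summand on the right has expectation

$$E\int\frac fF\,\frac{(p-F)^2}{p+F}\le2Ed_H^2(p,f)+E\int_{\{f<\tau\}}(p+f)\le C\rho.$$

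Given $X_k$, the variable $\sum_iW_{ik}^0$ is a sum of independent terms in $[0,2K(0)]$ with total mean at most one. Its exponential moment is bounded, so $P(\Gamma^0>5\log n)\le Cn^{-4}$. The right side of (3.13) is always at most $Cn^3$. Its expectation is therefore at most $Cn\rho\log n+C/n$, and Lemma 2 absorbs the last term. □
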